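\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Qsq}{\mathsf{QSQ}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Trading entanglement for label noise in quantum PAC learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
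We study PAC learning from noisy quantum examples in the model used by Arunachalam, Grilo and Yuen~\cite{AGY}: every label is flipped with probability $\eta<1/2$, with fresh noise in every copy. Throughout, $\eta$ is known to the learner.

We first show that entangled operations remove this noise at optimal cost. For every unknown distribution and concept, $T$ noiseless quantum examples can be prepared efficiently, to fidelity $0.99$, from $O(T/(1-2\eta)^2)$ noisy ones. In particular, noisy and noiseless quantum PAC learning coincide in polynomial time.

Our main result determines what a limited amount of entanglement achieves. Let $\eta_k$ be the noise rate whose signal-to-noise ratio is $k$ times that of $\eta$. In the distribution-free setting, a learner that measures $k$ noisy quantum examples at a time can be simulated efficiently by a quantum algorithm that receives only \emph{classical} examples with noise rate $\eta_k$. Conversely, such measurements produce classical examples with noise rate $\eta_{\lceil k/2\rceil}$ at polynomial cost, and with noise rate $\eta_k$ at a cost larger by a factor $2^k$. The two models are therefore equivalent for $k=O(\log n)$.

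As an application, consider distribution-free learning of $n$-bit parities from quantum examples with constant noise. It takes polynomial time if $n+1$ qubits can be stored between examples. If learning parity with noise (LPN) is hard for quantum computers, then $n-\omega(\log n)$ qubits are not enough. Likewise, measuring $n/\log n$ examples at a time suffices, while a polynomial-time learner that measures $k$ at a time solves LPN at noise rate $\Theta(1/k)$.
\end{abstract}

\section{Introduction}

One of the oldest questions in learning theory is which efficient algorithms survive errors in their training data. In the model of Angluin and Laird~\cite{AL}, a learner sees pairs $(x,c(x)\oplus b)$, where $x$ is drawn from a distribution $D$, the function $c$ is the unknown concept, and $b$ equals $1$ with probability $\eta<1/2$. Kearns~\cite{Kearns} introduced statistical queries to handle this noise, and showed that every statistical query algorithm tolerates it. General PAC learners are believed not to. Parities are easy to learn by Gaussian elimination, whereas the hardness of learning parity with noise (LPN) is a standard assumption in cryptography~\cite{BFKL,Alekhnovich}.

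The same question can be asked for the quantum examples $\sum_x\sqrt{D(x)}\ket{x,c(x)}$ of Bshouty and Jackson~\cite{BJ}. Following~\cite{GKZ,AGY}, a \emph{noisy quantum example} is the state
\[
 \sum_{x\in\bits^n}\sqrt{D(x)}\,\ket{x,c(x)\oplus b_x},
\]
where the bits $b_x$ are independent, equal $1$ with probability $\eta$, and are drawn afresh for each copy. When $D$ is uniform, Fourier sampling learns parities despite noise~\cite{CSS,GKZ}. Arunachalam, Grilo and Yuen~\cite{AGY} defined the quantum statistical query ($\Qsq$) model and proved an analogue of Kearns' theorem: a $\Qsq$ learner works with noisy quantum examples if $\sqrt\eta$ is below its tolerance. They asked whether general quantum PAC learners are stronger, and whether entanglement across examples is necessary for learning.

Arunachalam, Havl\'i\v{c}ek and Schatzki~\cite{AHS} separated $\Qsq$ learning from quantum PAC learning. They also showed that entangled measurements reduce the sample complexity of exact learning under the uniform distribution by at most a polynomial. In the distribution-free setting, quantum and classical sample complexities even agree up to constants~\cite{AdW}. These results leave room for entanglement to matter for \emph{running time}. In this paper we show that in distribution-free learning with noise, its effect on running time has a simple description: it lowers the noise rate.

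\paragraph{Learners with limited entanglement.}
A \emph{$(k,q)$-learner} receives its examples in rounds of $k$. It may process the examples of a round jointly, but it carries at most $q$ qubits from one round to the next. Its classical memory is unrestricted. The implementation of $\Qsq$ algorithms in~\cite{AGY} is a $(1,0)$-learner, and an arbitrary learner that uses $T$ examples is a $(T,0)$-learner. Define the signal-to-noise ratio of a noise rate by
\[
 \snr(\eta)=\frac{(1-2\eta)^2}{4\eta(1-\eta)},
\]
and let $\eta_k<1/2$ be the rate with $\snr(\eta_k)=k\cdot\snr(\eta)$. Thus $\eta_1=\eta$, and $\eta_k=\Theta(1/k)$ for fixed $\eta>0$.

\paragraph{Our contributions.}
All of the following results assume that the noise is fresh in each copy and that its rate is known.
\begin{enumerate}
\item We show that \emph{every} quantum PAC learner can be made to tolerate every rate $\eta<1/2$, under any distribution. An efficient procedure turns $O(T/(1-2\eta)^2)$ noisy examples into $T$ noiseless ones with fidelity $0.99$, and this number is optimal (Theorem~\ref{thm:distill}).

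\item We characterize distribution-free learning with limited entanglement (Theorem~\ref{thm:main}). For $k=O(\log n)$, a class has an efficient $(k,0)$-learner with $\eta$-noisy quantum examples if and only if a quantum computer learns it efficiently from $\eta_k$-noisy classical examples. For polynomial $k$, the two implications hold with a factor of two between the values of $k$. In particular, if noisy quantum examples are measured one at a time, then they give no superpolynomial advantage over noisy classical examples in this setting.

\item We show unconditionally that the rate $\eta_k$ is exact. For fixed $k$, a constant number of $k$-copy measurements finds a point together with its label, with error arbitrarily close to $\eta_k$. Any smaller constant error needs exponentially many examples for some distribution and concept (Corollary~\ref{cor:exact}).

\item We show that, assuming LPN is hard for quantum computers, entanglement is necessary to learn noisy parities efficiently under arbitrary distributions (Theorem~\ref{thm:parity}). For constant $\eta>0$, there is a polynomial-time $(1,n+1)$-learner and a polynomial-time $(\lceil n/\log n\rceil,0)$-learner. On the other hand, a polynomial-time $(k,n-\omega(\log n))$-learner solves LPN at rate $\eta_k$.
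\end{enumerate}

The first item builds on a long line of work on state purification~\cite{CEM,CFLLOV,LFISC}. The closest result is due to Wei et al.~\cite{Wei}, who extend density matrix exponentiation~\cite{LMR} to recover a pure state from copies of its image under a known invertible channel. Label noise is such a channel, so the first item with \emph{some} polynomial overhead can also be derived from their work. What we add there is the optimal linear overhead. We are not aware of earlier versions of the other three items.

\paragraph{Organization.}
Section~\ref{sec:prelim} contains notation and standard tools. In Section~\ref{sec:model} we define $(k,q)$-learners and show how they reach the rate $\eta_k$. In Section~\ref{sec:distill} we remove the noise at optimal cost. Section~\ref{sec:sim} contains the simulation by classical examples and the main theorem, and Section~\ref{sec:parity} applies them to parities.

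\section{Preliminaries}\label{sec:prelim}

We write $\gamma=1-2\eta$ and $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Constants in $O(\cdot)$ are absolute unless $\eta$ is declared to be fixed.

\paragraph{Quantum computing.}
We count arbitrary two-qubit gates. A \emph{filter} is an operator $K$ with $\|K\|\le1$, applied as one outcome of a two-outcome measurement. A state $\rho$ \emph{passes} with probability $\Tr(K\rho K^\dagger)$ and then becomes proportional to $K\rho K^\dagger$. We use the squared fidelity $F$, so that $F(\rho,\psi)=\bra\psi\rho\ket\psi$ for pure $\psi$. The quantity $\sqrt{1-F}$ is a metric, does not increase under channels, and bounds the trace distance. By the gentle measurement lemma, $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\Tr((I-\Pi)\rho)}$ for a projector $\Pi$ and $\rho\succeq0$ of trace at most $1$.

\paragraph{Concentration and information.}
If $g$ is a standard Gaussian vector and $f$ is real and $L$-Lipschitz, then~\cite{BLM}
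\begin{equation}\label{eq:gauss}
 \operatorname{Var}f(g)\le L^2,\qquad \Exp\, e^{s(f(g)-\Exp f)}\le e^{s^2L^2/2}\quad\text{for all }s\in\mathbb R.
\end{equation}
Let $g,Y$ be jointly distributed, and let $Y'$ be a copy of $Y$ independent of $g$. The Donsker--Varadhan inequality, with mutual information in nats, states that
\begin{equation}\label{eq:dv}
 \Exp f(g,Y)\le I(g;Y)+\ln\Exp\, e^{f(g,Y')}.
\end{equation}
Finally, the unit sphere of $\mathbb C^d$ has a $1/4$-net $\mathcal E$ of size at most $9^{2d}$, and every Hermitian $M$ satisfies $\|M\|\le2\max_{e\in\mathcal E}|\bra eM\ket e|$.

\subsection{PAC learning}

An $(\eps,\delta)$-learner for a class $\Cc$ under $D$ outputs, for every $c\in\Cc$ and with probability at least $1-\delta$, a Boolean circuit $h$ with $\Pr_{x\sim D}[h(x)\ne c(x)]\le\eps$. We do not require $h\in\Cc$. The learner is \emph{distribution-free} if it works for every unknown $D$. It is \emph{efficient} if it runs in time $\poly(n,1/\eps,1/\delta,1/\gamma)$. All learners are quantum algorithms, including those whose examples are classical.

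\paragraph{Noisy quantum examples.}
Let $\ket D=\sum_x\sqrt{D(x)}\ket x$ and $\ket{D_c}=\sum_x(-1)^{c(x)}\sqrt{D(x)}\ket x$. The noiseless example is
\[
 \ket{\psi}=\tfrac1{\sqrt2}\big(\ket D\ket++\ket{D_c}\ket-\big).
\]
The example with noise string $b$ is $\frac1{\sqrt2}(\ket D\ket++B\ket{D_c}\ket-)$, where $B$ is diagonal with entries $(-1)^{b_x}$. The learner does not see $b$, so it receives independent copies of
\begin{equation}\label{eq:rho}
 \rho_\eta(D,c)=\frac12\Big(\proj v+(1-\gamma^2)\sum_xD(x)\proj{x,-}\Big),\qquad \ket v=\ket D\ket++\gamma\ket{D_c}\ket-.
\end{equation}
Measuring $\rho_\eta(D,c)$ in the computational basis gives an $\eta$-noisy classical example. We will twice use the fact that the labels of frequent points can be found by voting.

\begin{lemma}\label{lem:heavy}
From $O(\theta^{-1}\gamma^{-2}\log(2/(\theta\delta)))$ classical $\eta$-noisy examples one can efficiently compute a set $H$ and a label for each of its points such that, with probability at least $1-\delta$, all these labels are correct and $D(x)\le\theta$ for all $x\notin H$.
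\end{lemma}
\begin{proof}
Draw $m$ examples. Let $H$ consist of the points seen at least $\theta m/2$ times, each with its majority label. Each of the at most $1/\theta$ points of mass above $\theta$ is missed with probability at most $e^{-\theta m/8}$. Each of the at most $2/\theta$ votes is wrong with probability at most $e^{-\gamma^2\theta m/4}$. A union bound completes the proof.
\end{proof}

\section{Learning with limited entanglement}\label{sec:model}

\begin{definition}
A \emph{$(k,q)$-protocol} proceeds in rounds. In each round it receives $k$ fresh examples and applies an arbitrary quantum operation to them and to its memory, using any amount of workspace. Between rounds its memory consists of a classical string and at most $q$ qubits. Its final output is classical. A \emph{$(k,q)$-learner} is a learner of this form.
\end{definition}

\begin{definition}
For $\eta\in[0,1/2)$ and $k\ge1$, let
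\[
 \kappa_k=\sqrt{\gamma^2+(1-\gamma^2)/k},\qquad \gamma_k=\gamma/\kappa_k,\qquad \eta_k=(1-\gamma_k)/2.
\]
\end{definition}

For $\eta>0$ we have $\gamma_k^2/(1-\gamma_k^2)=k\gamma^2/(1-\gamma^2)$, in agreement with the introduction. Also $\gamma\le\gamma_k\le\sqrt k\,\gamma$, so for polynomial $k$ efficiency means the same thing at the rates $\eta$ and $\eta_k$.

The reason noise can be reduced is that the $\ket+$ branch of an example is not affected by it. We use this branch as a common reference and add up the $\ket-$ branches of different copies. The next lemma plays the role of the beam splitter in the purification of optical coherent states~\cite{AFFJL}. For a vector $\alpha$, write $\ket{[\alpha]}=\ket D\ket++\ket\alpha\ket-$.

\begin{lemma}\label{lem:merge}
For every angle $\phi$ there is a filter, independent of $D$ and using $O(n)$ gates, that for all $\alpha,\beta$ maps
\[
 \ket{[\alpha]}\otimes\ket{[\beta]}\ \longmapsto\ \ket{[\alpha\cos\phi+\beta\sin\phi]}\otimes\ket D\ket+.
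\]
\end{lemma}
\begin{proof}
Swap the two $n$-qubit registers, controlled on the two labels being $\ket{+-}$. Listing the labels last, the state becomes
\[
 \ket D\ket D\ket{++}+\ket\alpha\ket D\ket{-+}+\ket\beta\ket D\ket{+-}+\ket\alpha\ket\beta\ket{--}.
\]
Apply to the labels the rotation that fixes $\ket{++}$ and $\ket{--}$, maps $\ket{-+}$ to $\cos\phi\ket{-+}-\sin\phi\ket{+-}$, and maps $\ket{+-}$ to $\sin\phi\ket{-+}+\cos\phi\ket{+-}$. Finally, project the second label onto $\ket+$.
\end{proof}

\begin{theorem}\label{thm:average}
For every $j\ge1$ and $\eta<1/2$ there is a procedure, independent of $D$ and $c$, with the following properties. It tests copies of $\rho_\eta(D,c)$ one at a time, and each passes independently with probability at least $1/2$. It then combines the first $j$ copies that pass. It announces success with probability at least $\gamma^2/2$, and conditioned on success it outputs exactly $\rho_{\eta_j}(D,c)$. It uses $O(n)$ gates per copy and stores $n+1$ qubits between copies.
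\end{theorem}
\begin{proof}
The test is the filter $\proj++j^{-1/2}\proj-$ on the label. A copy passes with probability $(1+1/j)/2$, whatever its noise string. Hence the noise matrices $B_1,\dots,B_j$ of the surviving copies are independent and have their original distribution. The $i$th survivor is in the state $(1+1/j)^{-1/2}\ket{[\alpha_i]}$, where $\ket{\alpha_i}=j^{-1/2}B_i\ket{D_c}$.

Store the first survivor. For $i=2,\dots,j$, merge the $i$th survivor into the stored register using Lemma~\ref{lem:merge} with $\sin\phi=1/\sqrt i$ and $\cos\phi=\sqrt{1-1/i}$, and discard the second register. Declare failure if a filter does not pass. By induction, the unnormalized stored state after step $i$ is $(1+1/j)^{-i/2}\ket{[(\alpha_1+\dots+\alpha_i)/\sqrt i]}$. At the end apply the filter $\kappa_j\proj++\proj-$. This leaves
\[
 (1+1/j)^{-j/2}\big(\kappa_j\ket D\ket++\overline B\ket{D_c}\ket-\big),\qquad \overline B=(B_1+\dots+B_j)/j.
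\]
The diagonal entries of $\overline B/\kappa_j$ are independent, with mean $\gamma_j$ and second moment $1$. These are the first two moments of the signs in an $\eta_j$-noisy example. Averaging over the noise, the unnormalized output is therefore $2\kappa_j^2(1+1/j)^{-j}\rho_{\eta_j}(D,c)$. Its trace is at least $2\gamma^2/e\ge\gamma^2/2$.
\end{proof}

Among $k$ copies, at least $\lceil k/2\rceil$ pass the test with probability at least $1/2$, and all of them pass with probability at least $2^{-k}$. Repeating until success and measuring the output gives the following.

\begin{corollary}\label{cor:extract}
Independent classical $\eta_j$-noisy examples can be produced from copies of $\rho_\eta(D,c)$, with $O(n)$ gates per copy and the following expected number of copies per example:
\begin{enumerate}
\item $O(j/\gamma^2)$, by a $(1,n+1)$-protocol, for any $j$;
\item $O(k/\gamma^2)$, by a $(k,0)$-protocol, for $j=\lceil k/2\rceil$;
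\item $O(2^kk/\gamma^2)$, by a $(k,0)$-protocol, for $j=k$.
\end{enumerate}
\end{corollary}

\section{Removing the noise at optimal cost}\label{sec:distill}

Theorem~\ref{thm:average} already gives nearly noiseless examples. However, preparing $T$ of them separately, each with infidelity $O(1/T)$, uses a number of copies quadratic in $T$. To get a linear bound we let all outputs share the same inputs. The following lemma is a many-output form of purity amplification~\cite{CEM,LFISC}, for which we give a direct proof.

\begin{lemma}\label{lem:purity}
Let $\sigma$ be a state with a unit eigenvector $w$ of eigenvalue at least $1/2$, and with all other eigenvalues at most $1/4$. Let $m\ge8L$ be even. There is an efficient procedure, independent of $\sigma$, that maps $\sigma^{\otimes m}$ to a state with fidelity $1-O(L/m)$ to $\ket w^{\otimes L}$.
\end{lemma}
\begin{proof}
For $j=m,m-1,\dots,m/2+1$, measure the observable
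\[
 X_j=\frac1{j-1}\sum_{i<j}\mathsf{SWAP}_{ij}
\]
and then set register $j$ aside. Call the register \emph{kept} if the outcome $a_j$ is at least $3/8$. If at least $m/8$ registers are kept, output $L$ of them chosen uniformly at random. Otherwise output anything. The operator $(j-1)X_j$ is a Jucys--Murphy element and has integer eigenvalues~\cite{OV}. So Hamiltonian simulation and phase estimation implement each measurement to error $1/m^2$ in polynomial time.

Each $X_j$ commutes with $\sigma^{\otimes m}$. Hence the state, averaged over the outcomes, remains $\sigma^{\otimes m}$ throughout. For the analysis, suppose that at the end we measure the observable $\sigma$ on each register $j>m/2$, with outcome $a'_j$. The events $a'_j\ge1/2$, which mean that register $j$ is found in $w$, are then independent and have probability at least $1/2$ each.

Register $j$ is not touched after step $j$, so we may compute the joint law of $(a_j,a'_j)$ by measuring $X_j$ and then $\sigma_j$ on $\sigma^{\otimes m}$. Here $\sigma_j$ denotes $\sigma$ acting on register $j$. A product of two different swaps in $X_j$ is a $3$-cycle, and therefore
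\[
 \Exp a_j^2=\frac{1+(j-2)\Tr\sigma^3}{j-1},\qquad
 \Exp a_ja'_j=\Tr(\sigma_jX_j\sigma^{\otimes m})=\Tr\sigma^3,\qquad
 \Exp (a'_j)^2=\Tr\sigma^3.
\]
So $\Exp(a_j-a'_j)^2\le1/(j-1)\le2/m$. Call $j$ a \emph{mismatch} if register $j$ is kept but not found in $w$, or conversely. A mismatch implies $|a_j-a'_j|\ge1/8$, so the expected number of mismatches is at most $64$.

By the Chernoff and Markov inequalities, at least $m/8$ registers are kept except with probability $O(1/m)$. In that case a given kept register is output with probability at most $8L/m$. Thus all $L$ outputs are found in $w$ except with probability $O(L/m)$, which is the claimed fidelity bound.
\end{proof}

\begin{theorem}\label{thm:distill}
Let $\eta<1/2$, $T\ge1$ and $\delta\in(0,1)$. There is a procedure, independent of $D$ and $c$ and running in time $\poly(n,T,1/\gamma,1/\delta)$, that maps
\[
 O\Big(\frac{T+\log(1/\delta)}{\gamma^2\delta}\Big)
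\]
copies of $\rho_\eta(D,c)$ to a state with fidelity at least $1-\delta$ to $\ket\psi^{\otimes T}$. Every procedure that achieves fidelity $0.99$ for all $D$ and $c$ needs at least $T/(4\gamma^2)$ copies.
\end{theorem}
\begin{proof}
It suffices to reach fidelity $1-O(\delta)$ for $\delta\le1/16$. Let $\theta=\sqrt{\delta/T}\le1/4$. First measure some copies and apply Lemma~\ref{lem:heavy}. This uses $O(T/(\gamma^2\delta))$ copies, and we assume that it succeeds.

Apply to each further copy the filter $\sum_x\proj x\otimes K_x$, where
\[
 K_x=\tfrac1{\sqrt2}\big(\ket++\gamma(-1)^{c(x)}\ket-\big)\bra+\quad\text{for }x\in H,\qquad K_x=\tfrac1{\sqrt2}I\quad\text{for }x\notin H.
\]
By Eq.~\eqref{eq:rho}, the unnormalized result is $(\proj v+N)/4$, where
\[
 N=(1-\gamma^2)\sum_{x\notin H}D(x)\proj{x,-},\qquad\|N\|\le\theta.
\]
The trace of $\proj v+N$ lies in $[1,2]$, so a copy passes with probability at least $1/4$. The top eigenvalue $\nu$ of $\proj v+N$ is at least $1$, and by interlacing the others are at most $\theta$. Hence the normalized state $\sigma$ satisfies the hypothesis of Lemma~\ref{lem:purity}. Its top eigenvector is
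\[
 \ket w\ \propto\ (I-N/\nu)^{-1}\ket v=\ket D\ket++\gamma\Lambda\ket{D_c}\ket-,
\]
where $\Lambda$ is diagonal with entries in $[1,1+2\theta]$.

The state $w$ passes the filter $\gamma\proj++\proj-$ with probability at least $\gamma^2/2$. It then becomes $\ket{w'}\propto\ket D\ket++\Lambda\ket{D_c}\ket-$, whose fidelity to $\psi$ is at least $1-2\theta^2=1-2\delta/T$. So $L=O((T+\log(1/\delta))/\gamma^2)$ copies of $w$ yield $T$ copies of $w'$ with probability at least $1-\delta$, and these have fidelity at least $1-2\delta$ to $\ket\psi^{\otimes T}$. Lemma~\ref{lem:purity} supplies $\ket w^{\otimes L}$ with fidelity $1-O(\delta)$ from $m=2\lceil L/\delta\rceil$ copies of $\sigma$. We obtain those from $8m$ noisy examples, except with probability $O(\delta)$. The triangle inequality for $\sqrt{1-F}$ gives the upper bound.

For the lower bound, take $c,c'$ that differ on a set of mass $1/T$. Their noiseless examples have inner product $1-1/T$, so the $T$-fold tensor powers have trace distance at least $\sqrt{1-e^{-2}}>0.92$. The two outputs must therefore have trace distance at least $0.72$. The second term of Eq.~\eqref{eq:rho} does not depend on the concept. Purifying the two terms with orthogonal reference states, we get purifications of $\rho_\eta(D,c)$ and $\rho_\eta(D,c')$ with inner product $1-\gamma^2/T$. So $m$ copies have trace distance at most $\sqrt{2m\gamma^2/T}$, which forces $m\ge T/(4\gamma^2)$.
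\end{proof}

Applying the theorem with $\delta^2$ in place of $\delta$ gives the following.

\begin{corollary}\label{cor:free}
An $(\eps,\delta)$-learner that uses $T$ noiseless quantum examples yields, for the same class and distributions, an $(\eps,2\delta)$-learner that uses $O((T+\log(1/\delta))/(\gamma\delta)^2)$ quantum examples with known noise rate $\eta$. If the first learner is efficient, then so is the second.
\end{corollary}

\section{Simulating noisy quantum examples with classical ones}\label{sec:sim}

We now prove the converse of Corollary~\ref{cor:extract}. A distribution-free learner must also work when $D$ is replaced by a random thinning of $D$. We show that a round of $k$ examples then looks like a superposition over the orderings of $k$ classical points. Such a round can be prepared exactly from classical examples with noise rate $\eta_k$.

\subsection{Simulating one round}

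Fix $c$ and $\eta$. Let $\mathcal N$ be the channel that draws a noise string $b$ and applies $\ket x\mapsto\ket{x,c(x)\oplus b_x}$. Then $\mathcal N(\proj D)=\rho_\eta(D,c)$ for every $D$. For $\pi\in S_k$, let $U_\pi$ move register $a$ to position $\pi(a)$. For a tuple $z=(z_1,\dots,z_k)$ of distinct points, let
\[
 \ket{S_z}=\frac1{\sqrt{k!}}\sum_{\pi\in S_k}U_\pi\ket{z_1,\dots,z_k}.
\]

\begin{lemma}\label{lem:round}
There is a $\poly(n,k)$-time procedure $\Sim$, independent of $c$, with the following property. Given distinct points $z_1,\dots,z_k$ and labels $y_a$ that differ from $c(z_a)$ independently with probability $\eta_k$, its output, averaged over the labels, is exactly $\mathcal N^{\otimes k}(\proj{S_z})$.
\end{lemma}
\begin{proof}
Let $\chi_a=(-1)^{c(z_a)}$. The point $z_a$ has an independent noise bit for each of the $k$ positions, and distinct points have independent bits. Therefore
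\begin{equation}\label{eq:target}
 \mathcal N^{\otimes k}(\proj{S_z})=\frac1{k!}\sum_{\pi,\pi'}U_\pi\Big(\bigotimes_{a=1}^k\proj{z_a}\otimes A_a\big(\pi(a),\pi'(a)\big)\Big)U_{\pi'}^\dagger,
\end{equation}
where, in the basis $\ket+,\ket-$,
\[
 A_a(i,i')=\frac12\begin{pmatrix}1&\gamma\chi_a\\ \gamma\chi_a&\gamma^2+(1-\gamma^2)[i=i']\end{pmatrix}.
\]

Write $\kappa=\kappa_k$. The simulator \emph{tags} each point independently with probability $(1-\kappa^2)/2$. For $k=1$ this probability is zero. For $k\ge2$, let $e_1,\dots,e_k\in\mathbb R^k$ be the unit vectors of a regular simplex, so that $\langle e_i|e_{i'}\rangle=([i=i']-1/k)/(1-1/k)$. A tagged point gets the label state $\ket{\ell_a}=\ket-$. An untagged point gets
\[
 \ket{\ell_a}=\big(\ket++\kappa(-1)^{y_a}\ket-\big)/\sqrt{1+\kappa^2}.
\]
The simulator prepares
\[
 \frac1{\sqrt{k!}}\sum_\pi U_\pi\Big(\bigotimes_a\ket{z_a,\ell_a}\Big)\otimes\bigotimes_{a\text{ tagged}}\ket{e_{\pi(a)}}
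\]
and discards the simplex registers. This is efficient: create a uniform superposition over $\pi$, permute the registers, write the simplex vectors, and uncompute $\pi$ from the positions of the known distinct points.

Averaged over the tags and labels, the output has the form~\eqref{eq:target} with $A_a(i,i')$ replaced by
\[
 \frac12\begin{pmatrix}1&\kappa\gamma_k\chi_a\\ \kappa\gamma_k\chi_a&\kappa^2\end{pmatrix}
 +\frac{1-\kappa^2}2\,\langle e_{i'}|e_i\rangle\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
We have $\kappa\gamma_k=\gamma$ and $1-\kappa^2=(1-\gamma^2)(1-1/k)$. Twice the lower right entry is thus $\kappa^2+(1-\gamma^2)([i=i']-1/k)=\gamma^2+(1-\gamma^2)[i=i']$. So this matrix equals $A_a(i,i')$.
\end{proof}

If the points are not distinct, we let $\Sim$ output its classical input unchanged.

\subsection{Thinning the distribution}

Suppose that $D(x)\le\theta$ for all $x$, and let $p\in(0,1/2]$. Let $g=(g_x)_x$ be a standard Gaussian vector, and choose $t\ge0$ with $\Pr[g_x>t]=p$. Define
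\[
 r^2=\Exp(g_x-t)_+^2,\qquad \xi_x=(g_x-t)_+/r,\qquad \ket u=\sum_x\sqrt{D(x)}\,\xi_x\ket x.
\]
The \emph{thinned distribution} $D_g$ is defined by $\ket{D_g}=\ket u/\|u\|$, with $D_g=D$ if $u=0$.

We record some estimates. We have $\Exp\xi_x^2=1$, and $\mu:=\Exp\xi_x\le\sqrt p$ by the Cauchy--Schwarz inequality. Gaussian tail bounds give $r^2\ge\Pr[g_x>t+1]=\Omega(p^2)$. So the map $g\mapsto u$ is $\lambda$-Lipschitz, where
\[
 \lambda=\sqrt\theta/r=O(\sqrt\theta/p).
\]
Since $\Exp\|u\|^2=1$ and $\operatorname{Var}\|u\|\le\lambda^2$ by Eq.~\eqref{eq:gauss}, we get
\begin{equation}\label{eq:norm}
 \Exp(\|u\|-1)^2\le2\lambda^2,\qquad\Pr[\|u\|<1/2]\le8\lambda^2.
\end{equation}
Let
\[
 \varphi_g=\proj{D_g}^{\otimes k},\qquad\omega=\Exp_g\varphi_g,\qquad
 \Sigma=\Exp_{z\sim D^k}\big[\,[z\text{ has distinct entries}]\cdot\proj{S_z}\,\big].
\]
The first of our two lemmas is a weighted version of the fact that random subset states resemble Haar-random states~\cite{GB,JMW}.

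\begin{lemma}\label{lem:mean}
Let $\beta=\sqrt p+\sqrt\theta/p^2$. Then $\|\omega-\Sigma\|_1=O(k\sqrt\beta)$.
\end{lemma}
\begin{proof}
We may assume $k\sqrt\beta\le1$. Let $\Pi$ project onto the tuples with distinct entries, and let $\ket{u_0}=\ket u-\mu\ket D$. The coordinates of $u_0$ are independent, with mean zero and variances $(1-\mu^2)D(x)$. Hence the entry of $\Exp\proj{u_0}^{\otimes k}$ indexed by two tuples with distinct entries vanishes unless they list the same set, and
\begin{equation}\label{eq:dominate}
 \Pi\,\Exp\proj{u_0}^{\otimes k}\,\Pi=(1-\mu^2)^k\,\Sigma\preceq\Sigma.
\end{equation}

By Eq.~\eqref{eq:norm}, $\Exp\|\ket{u_0}-\ket{D_g}\|\le\mu+\sqrt2\lambda=O(\beta)$. Let $G$ be the event that this distance is at most $\sqrt\beta$ and that $\|u\|\ge1/2$. It fails with probability $O(\sqrt\beta)$. Since $\Exp\xi_x^4\le3/r^4$, we also have
\[
 \Exp\Big[1_G\sum_xD_g(x)^2\Big]\le48\,\theta/r^4=O(\beta^2).
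\]
Define $\Sigma'=\Pi\,\Exp[1_G\proj{u_0}^{\otimes k}]\,\Pi$. We pass from $\omega$ to $\Sigma'$ in three steps. Inserting $1_G$ costs $O(\sqrt\beta)$ in trace norm. Inserting $\Pi$ costs $O(k\beta)$, by the last display and the gentle measurement lemma. Replacing $\ket{D_g}$ by $\ket{u_0}$ costs $O((1+\sqrt\beta)^{2k}-1)=O(k\sqrt\beta)$. So $\|\omega-\Sigma'\|_1=O(k\sqrt\beta)$.

Finally, $0\preceq\Sigma'\preceq\Sigma$ by Eq.~\eqref{eq:dominate}, and $\Tr\Sigma\le1$. Hence $\|\Sigma-\Sigma'\|_1\le1-\Tr\Sigma'=O(k\sqrt\beta)$.
\end{proof}

The second lemma says that a protocol with little quantum memory cannot notice that the same $g$ is used in every round. Statements of this kind underlie lower bounds for testing states with limited memory~\cite{CCHL,CGY,AS}. Our proof combines concentration with an information bound, as in the work of Russo and Zou~\cite{RZ}.

\begin{lemma}\label{lem:memory}
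Suppose that an operation independent of $g$ is applied to at most $T$ copies of $\ket{D_g}$ and leaves a classical string $Y$ and $q$ qubits, in a joint state $\tau_g$. Then
\[
 \big\|\Exp_g[\tau_g\otimes(\varphi_g-\omega)]\big\|_1=O\big(k\lambda\sqrt{Tn+2^q}\big).
\]
\end{lemma}
\begin{proof}
We may assume $\lambda\le1$. Let $\tilde u=u/\max(\|u\|,1/2)$ and $\tilde\varphi_g=\proj{\tilde u}^{\otimes k}$. By Eq.~\eqref{eq:norm}, replacing $\varphi_g-\omega$ by $\tilde\varphi_g-\Exp\tilde\varphi$ changes the left-hand side by $O(\lambda^2)$. The vector $\tilde u$ is twice the projection of $u$ onto the ball of radius $1/2$. So it has norm at most $1$ and is $2\lambda$-Lipschitz in $g$. It follows that $\tilde\varphi_g$ is $4k\lambda$-Lipschitz in trace norm.

Since $Y$ is classical, the trace norm is attained by a family of Hermitian operators $M_y$ of norm at most $1$, acting on the $q$ qubits and the $k$ copies. Define the $2^q\times2^q$ Hermitian matrices
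\[
 W_y(g)=\Tr_{\mathrm{copies}}\big[M_y\big(I\otimes(\tilde\varphi_g-\Exp\tilde\varphi)\big)\big].
\]
The trace norm is then at most $\Exp\|W_Y(g)\|$, whatever the state of the $q$ qubits given $(g,Y)$.

For a fixed $y$ and a fixed unit vector $e$, the function $\bra eW_y(g)\ket e$ has mean zero and is $4k\lambda$-Lipschitz. Let $\mathcal E$ be a $1/4$-net with $\ln|\mathcal E|=O(2^q)$. By Eq.~\eqref{eq:gauss}, for every fixed $y$ and $s>0$,
\[
 \Exp_g\, e^{s\|W_y(g)\|/2}\le2|\mathcal E|\,e^{8s^2k^2\lambda^2}.
\]
Holevo's bound gives $I(g;Y)\le Tn$. So Eq.~\eqref{eq:dv} yields
\[
 \frac s2\,\Exp\|W_Y(g)\|\le Tn+O(2^q)+8s^2k^2\lambda^2.
\]
Choose $s=\sqrt{Tn+2^q}/(k\lambda)$.
\end{proof}

\begin{theorem}\label{thm:flat}
There is an absolute constant $C_0$ such that the following holds. Let $\zeta\in(0,1)$ and suppose that
\begin{equation}\label{eq:flat}
 \max_xD(x)\le\frac{(\zeta/T)^{20}}{C_0\,(Tn+2^q)}.
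\end{equation}
Then there is a random distribution $D_g$, whose law depends only on $D,T,\zeta$, such that for every function $c$, every $\eta\in[0,1/2)$ and every $(k,q)$-protocol that uses at most $T$ examples, the outputs of the following experiments are within total variation distance $\zeta$.
\begin{enumerate}
\item Draw $g$ once, and run the protocol on copies of $\rho_\eta(D_g,c)$.
\item In each round, give the protocol the output of $\Sim$ on $k$ fresh classical $\eta_k$-noisy examples for $(D,c)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\theta$ be the right-hand side of Eq.~\eqref{eq:flat}, and let $R\le T/k$ be the number of rounds. In hybrid $i$, the first $i$ rounds receive $\mathcal N^{\otimes k}(\varphi_g)$ and the others receive $\mathcal N^{\otimes k}(\omega)$. Hybrid $R$ is the first experiment. Hybrids $i$ and $i-1$ differ only in round $i$, and everything after that round is a channel independent of $g$. So Lemma~\ref{lem:memory} bounds their distance.

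By Lemma~\ref{lem:round}, the state supplied in each round of the second experiment is $\mathcal N^{\otimes k}(\Sigma)$ plus a positive operator of trace $1-\Tr\Sigma$. By Lemma~\ref{lem:mean}, this is within $O(k\sqrt\beta)$ of the state $\mathcal N^{\otimes k}(\omega)$ used in hybrid $0$. Summing over the rounds, the two experiments have distance
\[
 O\Big(T\cdot\Big(\frac{\sqrt{\theta(Tn+2^q)}}p+p^{1/4}+\frac{\theta^{1/4}}p\Big)\Big).
\]
Take $p=(\zeta/(C_1T))^4$, with the constant $C_1$ so large that the middle term contributes at most $\zeta/2$. The other two terms contribute $O(C_1^4C_0^{-1/4}\zeta)$, which is at most $\zeta/2$ for large $C_0$.
\end{proof}

\subsection{The equivalence}

It remains to remove the assumption~\eqref{eq:flat} and to transfer accuracy from $D_g$ to $D$.

\begin{theorem}\label{thm:main}
Let $\Cc$ be a concept class, let $\eta=\eta(n)<1/2$ be known, and let $k=k(n)\le\poly(n)$. In the following statements all learners are distribution-free and efficient.
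\begin{enumerate}
\item If $\Cc$ has a $(k,O(\log n))$-learner with $\eta$-noisy quantum examples, then it has a learner with $\eta_k$-noisy classical examples.
\item If $\Cc$ has a learner with $\eta_{\lceil k/2\rceil}$-noisy classical examples, then it has a $(k,0)$-learner with $\eta$-noisy quantum examples. For $k=O(\log n)$, the same holds with $\eta_k$ in place of $\eta_{\lceil k/2\rceil}$.
\item $\Cc$ has an unrestricted learner with $\eta$-noisy quantum examples if and only if it has a learner with noiseless classical examples.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, let $\zeta=\eps\delta/9$. Let $\A$ be the given $(k,q)$-learner, with both of its error parameters set to $\zeta$, and suppose it uses $T\ge k$ examples. Let $\theta$ be the right-hand side of Eq.~\eqref{eq:flat} with $2T$ in place of $T$. Then $1/\theta$ is polynomially bounded.

The new learner applies Lemma~\ref{lem:heavy} to its classical examples, with threshold $\eps\theta$ and failure probability $\delta/3$. Let $D'$ be $D$ conditioned on $x\notin H$. The learner obtains examples for $D'$ by rejection, feeds them through $\Sim$ to $\A$, and receives a hypothesis $h$. If rejection sampling takes more than $3T/(\eps\delta)$ draws, it sets $h=0$ instead. It outputs the circuit that uses the stored labels on $H$ and uses $h$ elsewhere.

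Assume that Lemma~\ref{lem:heavy} succeeds. If the complement of $H$ has mass at most $\eps$, we are done. Otherwise $\max_xD'(x)\le\theta$, and the limit on the draws is exceeded with probability at most $\delta/3$. Consider the run without this limit. Extend $\A$ by one round, in which it measures the first example to get a point $x$, and let it output $(h,x)$. Apply Theorem~\ref{thm:flat} to $D'$ and this protocol. In the first experiment $x$ is a fresh sample from $D'_g$. As $\A$ is distribution-free, $\Pr[h(x)\ne c(x)]\le2\zeta$ there. In the second experiment $x$ is a fresh sample from $D'$. So the expected error of $h$ under $D'$ is at most $3\zeta$, and by Markov's inequality it exceeds $\eps$ with probability at most $\delta/3$. This proves the first statement.

For the second statement, collect classical examples by Corollary~\ref{cor:extract} and run the given learner in the last round. By Markov's inequality, we can impose a polynomial limit on the number of copies at a cost of $\delta/2$ in the failure probability.

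For the third statement, one direction is Corollary~\ref{cor:free}. For the other, a learner that uses $T$ examples is a $(T,0)$-learner. The proof of the first statement, with $k=T$, turns it into a learner with $\eta_T$-noisy classical examples. Those can be generated from noiseless ones.
\end{proof}

Comparing the case $k=1$ with the third statement describes exactly when entanglement is needed. A class is efficiently learnable from noisy quantum examples under all distributions, but not by a $(1,0)$-learner, if and only if noise is what makes it hard to learn from classical examples.

The simulation also has an unconditional consequence. Separations between $k$ and $k+1$ copies are known for tasks about general quantum states~\cite{YLD,NTGK}. Since $\eta_k$ is strictly decreasing, the next corollary gives one for every $k$, for the task of producing a single correctly labelled point.

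\begin{corollary}\label{cor:exact}
Fix $\eta\in(0,1/2)$. Consider protocols that receive copies of $\rho_\eta(D,c)$ and output a pair $(x,y)$ of their choice, and call $\Pr[y\ne c(x)]$ their error.
\begin{enumerate}
\item For every $\zeta\in(0,1/2)$, some $(k,0)$-protocol with $O(2^kk\log(1/\zeta))$ copies has error at most $\eta_k+\zeta$ for all $D$ and $c$.
\item Every $(k,n/2)$-protocol with at most $2^{n/50}$ copies has error at least $\eta_k-2^{-\Omega(n)}$ for some $D$ and $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part follows by repeating the procedure of Theorem~\ref{thm:average} with $j=k$. For the second, apply Theorem~\ref{thm:flat} to the uniform distribution with $T=\lfloor2^{n/50}\rfloor$ and $\zeta=2^{-n/400}$, and let $c$ be a uniformly random function. In the second experiment the classical examples have distinct points, except with probability $T^22^{-n}$. Given such examples, every value $c(x)$ equals each bit with probability at least $\eta_k$. So the error in the first experiment, averaged over $c$ and $g$, is at least $\eta_k-T^22^{-n}-\zeta$.
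\end{proof}

\section{Learning parities}\label{sec:parity}

Let $\LPN_{\eta}$ be the problem of recovering $s\in\bits^n$, with probability at least $2/3$, from uniformly distributed classical $\eta$-noisy examples of the parity $x\mapsto s\cdot x\bmod2$. Its hardness is a standard assumption for constant $\eta$~\cite{BFKL} and for $\eta=\Theta(n^{-1/2})$~\cite{Alekhnovich}. It has also been assumed for $\eta=\Theta(\log^2n/n)$~\cite{BLSV}. We need these assumptions against quantum algorithms.

\begin{theorem}\label{thm:parity}
Fix $\eta\in(0,1/2)$, and consider distribution-free learning of $n$-bit parities from $\eta$-noisy quantum examples.
\begin{enumerate}
\item There is an efficient $(1,n+1)$-learner.
\item For every $k$, there is a $(k,0)$-learner with running time $2^{O(n/k)}\poly(n,k,1/\eps,1/\delta)$.
\item If there is an efficient $(k,q)$-learner with $k\le\poly(n)$ and $q\le n-\omega(\log n)$, then $\LPN_{\eta_k}$ can be solved in quantum polynomial time.
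\end{enumerate}
\end{theorem}
\begin{proof}
We recall how to learn parities from classical examples with noise rate $\eta'\le\eta$. Draw $O(n/\eps)$ examples. By a union bound, with probability at least $1/2$ every parity that agrees with the target on these points has error at most $\eps/2$. Choose a maximal linearly independent subset of the points without looking at the labels, and solve for a parity that fits the labels of this subset. Those labels are all correct with probability at least $(1-\eta')^n\ge4^{-\eta'n}$, in which case the solution agrees with the target on all the points. Repeat this $O(4^{\eta'n}\log(2/\delta))$ times, and output the candidate that best fits a fresh sample of polynomial size. The last step works because a candidate with error $e$ disagrees with a noisy label with probability $\eta'+(1-2\eta')e$.

The first two statements now follow from Corollary~\ref{cor:extract}, with $\eta'=\eta_n=O(1/n)$ and $\eta'=\eta_{\lceil k/2\rceil}=O(1/k)$ respectively.

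For the third, set $\eps=\delta=\zeta=1/100$. The learner uses $\poly(n)$ examples, so for large $n$ the uniform distribution satisfies Eq.~\eqref{eq:flat}, even after one round is added. Feed the $\LPN_{\eta_k}$ examples through $\Sim$ to the learner. As in the proof of Theorem~\ref{thm:main}, the hypothesis $h$ has expected error at most $0.03$ under the uniform distribution. So its error is at most $0.1$ with probability at least $0.7$. In that case $h(x)\oplus h(x^{\oplus i})=s_i$ for at least $80\%$ of all $x$, where $x^{\oplus i}$ is $x$ with its $i$th bit flipped. Majority votes then recover $s$.
\end{proof}

Thus, if $\LPN_\eta$ is hard, the quantum memory needed to learn noisy parities efficiently from a stream of single examples is $n\pm O(\log n)$ qubits. For learners without quantum memory, blocks of $\lceil n/\log n\rceil$ examples suffice. The three assumptions above rule out blocks of size $O(1)$, $O(\sqrt n)$ and $O(n/\log^2n)$, respectively.

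\section{Discussion and future work}

Our positive results need the noise to be fresh in each copy, and this cannot be avoided. Suppose that one noise string $b$ is shared by all copies. Apply Theorem~\ref{thm:flat} to the uniform distribution and the function $c\oplus b$, with noise rate $0$. Classical examples of $c\oplus b$ at distinct points are distributed as $\eta$-noisy examples of $c$. So an efficient distribution-free learner for parities under shared noise would solve $\LPN_\eta$, however much entanglement it used.

Our lower bounds need the learner to work for all distributions. Some such condition is necessary, since under the uniform distribution noisy parities are learnable from single-copy measurements~\cite{GKZ}. It would be interesting to find a natural class, such as quadratic polynomials, for which entanglement is necessary under the uniform distribution on a standard assumption.

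For $k=\omega(\log n)$, Theorem~\ref{thm:main} leaves a gap between $\eta_k$ and $\eta_{\lceil k/2\rceil}$. We do not know the exact rate that can be reached in polynomial time. Finally, we have treated only Boolean labels. What do $k$-copy measurements achieve for labels in $\mathbb Z_m$ with additive noise, as in the learning with errors problem?

\end{document}
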